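# The Complexity of Gap Function Metrics for Integer Programs with a Fixed Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gap function records, for each right-hand side, how far an integer program is from its linear programming relaxation. Ajayi, Thomas, and Schaefer measure model quality by the expectation and extrema of gap functions over a box, using formulations with a variable for every integer point of the box. Over a continuous box, they approximate the expected absolute gap and leave the expected relative gap open. We study these metrics when the number of variables is fixed, the number of constraints is arbitrary, the data are written in binary, and the entries of the right-hand side are independent. For piecewise polynomial distributions on a continuous box, we compute the expected absolute gap of a pure or mixed-integer program exactly in polynomial time. In the same setting, we compute $N$ significant bits of the expected relative gap in time polynomial in the input size and $N$. For the uniform distribution on the integer points of a box, computing either expectation to within $2^{-N}$, with $N$ in unary, is #P-hard even with one variable. For pure integer programs, both discrete expectations nevertheless have deterministic fully polynomial-time approximation schemes. The same algorithms give the exact extrema in the respective settings.

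**Keywords:** Gap function, parametric integer programming, Scarf complex, rational generating functions, counting complexity

## 1 Introduction

Integer programming models are commonly judged by the strength of their linear programming relaxations. When a model is solved for many right-hand sides, this strength becomes a function of the right-hand side $\beta$. The absolute gap function is $\Gamma(\beta)=z_{LP}(\beta)-z_{IP}(\beta)$, and the relative gap function is $\gamma(\beta)=z_{IP}(\beta)/z_{LP}(\beta)$. Here $z_{IP}$ and $z_{LP}$ are the optimal values of a maximization problem with $n$ variables and $m$ constraints and of its relaxation.

The study of gap functions goes back to Gomory (1965). Ajayi et al. (2022) propose twelve metrics: the expectation, supremum, and infimum of $\Gamma$ and $\gamma$, taken over a hyper-rectangle or over its integer points. Their main results, for pure integer programs with nonnegative data, express ten of these metrics through linear programs with at most one special-ordered-set constraint. They approximate the expected absolute gap over a hyper-rectangle on a grid, with an error bound proportional to the mesh, and they leave the expected relative gap over a hyper-rectangle open. Every formulation has a variable for each integer right-hand side. Its size is therefore exponential in $m$ and in the encoding length of the box, even when $n=1$. Alfant et al. (2023) give formulations for mixed-integer programs over finite sets of right-hand sides.

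Polynomial-time results concern mainly the worst case. Hoşten and Sturmfels (2007) compute the largest absolute gap of a standard-form program when $n$ is fixed. Eisenbrand and Shmonin (2008), extending Kannan (1990), decide $\forall\exists$ sentences over a polyhedron of right-hand sides and compute the largest absolute gap when $n$ is fixed and $m$ is arbitrary. Bach et al. (2024) decide $\forall\exists$ sentences over integer right-hand sides in pseudopolynomial time when $m$ is fixed.

Less is known about averages. The projection theorem of Barvinok and Woods (2003) counts the feasible integer right-hand sides in a polytope when both $n$ and $m$ are fixed. Oertel et al. (2020) study asymptotic distributions as the box grows. Hanasusanto et al. (2016) prove that evaluating an expected linear programming value is #P-hard, and Buchheim (2026) notes that hardness persists with one constraint and two variables. In their models, a single constraint may depend on many random parameters. Here the law of each right-hand side entry is given explicitly.

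In this paper, we treat all twelve metrics with $n$ fixed and $m$ arbitrary, and with no sign restrictions on the data. Section 2.1 describes the input formats.

**Theorem 1.** *Fix the total number $n$ of variables. Suppose that the data are integral, the dual of the relaxation is feasible, and the entries of the random right-hand side are independent. Each gap function is considered on the set where it is defined.*

*(I) For pure or mixed-integer programs and piecewise polynomial distributions on a hyper-rectangle, the expectation and variance of $\Gamma$ can be computed exactly in polynomial time. So can the distribution functions of $\Gamma$ and $\gamma$ at any rational point. The expectation of $\gamma$ can be computed with relative error $2^{-N}$ in time polynomial in the input size and $N$.*

*(II) For pure integer programs and step distributions on the integer points of a hyper-rectangle, the expectations of $\Gamma$ and $\gamma$ each have a deterministic fully polynomial-time approximation scheme (FPTAS).*

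*(III) Computing either expectation in (II) to within $2^{-N}$, with $N$ in unary, is #P-hard. This holds even for $n=1$, nonnegative data, and the uniform distribution.*

*(IV) The suprema and infima of $\Gamma$ and $\gamma$ can be computed exactly in polynomial time. This holds over a hyper-rectangle for pure or mixed-integer programs, and over its integer points for pure integer programs.*

| Gap Function | RHS Set | Expectation | Supremum and Infimum |
|---|---|---|---|
| Absolute | Discrete set | FPTAS; #P-hard (Sections 3.1, 3.2) | Exact (Section 3.3) |
| | Hyper-rectangle | Exact (Section 4.1) | Exact (Section 4.2) |
| Relative | Discrete set | FPTAS; #P-hard (Section 5.1) | Exact (Section 5.2) |
| | Hyper-rectangle | $N$ significant bits (Section 5.1) | Exact (Section 5.2) |

Table 1: Polynomial-time algorithms and hardness under the assumptions of Theorem 1. The discrete rows concern pure integer programs.

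Parts (I)–(III) are the main contribution. To our knowledge, no polynomial-time algorithm for these expectations was known with an unbounded number of random constraints. They also show that the continuous expectation, previously approximated by a discrete one, is the easier of the two to compute accurately. Part (IV) is a by-product, and it overlaps with what the methods of Eisenbrand and Shmonin (2008) provide, notably the largest absolute gap of a pure integer program over a hyper-rectangle.

The restriction on $n$ cannot simply be dropped unless P = NP, because a box may consist of one point. The degrees of our polynomials grow rapidly with $n$, and we make no claim of practical efficiency.

Section 2 writes a function of $z_{IP}$ and $z_{LP}$ as a signed sum whose terms factor over all but a constant number of constraints. Sections 3 and 4 use this expansion for the absolute gap, and Section 5 treats the relative gap. Theorem 1 collects Corollaries 1 and 2, Theorems 4, 6, and 7, and Propositions 5–7. All proofs are in the appendices.

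## 2 Preliminaries and Properties of Gap Functions

The difference between the two kinds of right-hand side sets is visible with one variable.

**Example 1.** For positive integers $a_i$ and $b_i$, consider
$$\max\{x \mid a_ix\le\beta_i \text{ for } i=1,\dots,m,\ x\in\mathbb Z_+\}.$$
Then $z_{LP}(\beta)=\min_i\beta_i/a_i$ and $z_{IP}=\lfloor z_{LP}\rfloor$. Let $\beta$ be uniform on $\prod_i[0,b_i]$ or on its integer points. For $t\ge0$, the probability that $z_{LP}\ge t$ is, respectively,
$$\prod_i\max\Big\{0,1-\frac{a_it}{b_i}\Big\}\qquad\text{or}\qquad\prod_i\max\Big\{0,1-\frac{\lceil a_it\rceil}{b_i+1}\Big\}.$$
The first function is a single polynomial until it vanishes, while the second may have exponentially many steps. The rounding disappears at integral $t$, so it affects the law of $z_{LP}$ but not that of $z_{IP}$.

For $m=1$, $a_1=1$, and $b_1=2$, the expected relative gap over the interval is $(\ln 2)/2$. Hence this metric need not be rational. $\square$

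### 2.1 Preliminaries

Let $A$ be an $m\times n$ matrix with rows $a_i^T$, and let $1\le p\le n$. Define
$$P(\beta)=\{x\in\mathbb R^n_+\mid Ax\le\beta\},\qquad S(\beta)=P(\beta)\cap(\mathbb Z^p\times\mathbb R^{n-p}).$$
Let $z_{LP}(\beta)$ and $z_{IP}(\beta)$ be the maxima of $c^Tx$ over these sets, with value $-\infty$ for an empty set. The program is *pure* if $p=n$. For $\tilde b\le b$, let $\mathcal B=\mathcal B(\tilde b,b)=\prod_i[\tilde b_i,b_i]$ and $\widehat{\mathcal B}=\widehat{\mathcal B}(\tilde b,b)=\mathcal B\cap\mathbb Z^m$. Two assumptions hold throughout.

**A1.** *The data $A,c,\tilde b,b$ are integral and written in binary. The number $n$ is fixed, and $m$ is part of the input.*

**A2.** *Some $v\in\mathbb R^m_+$ satisfies $A^Tv\ge c$. In particular, no relaxation is unbounded.*

The domains of $\Gamma$ and $\gamma$ are
$$\mathcal D=\{\beta\in\mathcal B\mid S(\beta)\neq\emptyset\},\qquad \mathcal D^+=\{\beta\in\mathcal B\mid z_{IP}(\beta)\ge0,\ z_{LP}(\beta)>0\}.$$
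Extrema are taken over the relevant domain, and expectations are conditioned on it. Our algorithms detect when the domain is empty or has probability zero. If $\tilde b\ge0$, then $\mathcal D=\mathcal B$.

To handle all metrics together, for $h:\mathbb R^2\to\mathbb R$ we define
$$\Psi_h(\beta)=\begin{cases}h(z_{IP}(\beta),z_{LP}(\beta)),&\beta\in\mathcal D,\\0,&\beta\in\mathcal B\setminus\mathcal D.\end{cases}$$

Let $H\ge1$ be the least integer bounding the absolute values of the data, and let $U=(n+1)!\,H^n$.

**Lemma 1.** *For every $\beta\in\mathcal B$, adding the constraints $x_j\le U$ changes neither $z_{LP}(\beta)$ nor $z_{IP}(\beta)$.*

We therefore append the rows $-x_j\le0$ and $x_j\le U$ to the system, as rows with $\tilde b_i=b_i$. From now on, $P(\beta)=\{x\in\mathbb R^n\mid Ax\le\beta\}\subseteq[0,U]^n$, and $m$ includes the new rows.

**Definition.** A *piecewise polynomial function* on $\mathbb R^d$ is given by a list of rational hyperplanes and a rational polynomial for each face of their arrangement. Faces are the relatively open cells, of all dimensions. Polynomials are written densely, so their degrees need not be fixed.

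**Lemma 2.** *In fixed dimension, the following operations produce piecewise polynomial functions in polynomial time.*

*(I) Adding or multiplying a list of piecewise polynomial functions, or substituting maxima or minima of rational affine functions into one.*

*(II) Passing from a piecewise polynomial $f$ to $u\mapsto\mathbb E f(u,\eta)$, where $\eta$ is a bounded real random variable with a given piecewise polynomial distribution function.*

The random right-hand side $\xi$ takes values in $\mathcal B$ and has independent coordinates. We use two input formats.

- In a *piecewise polynomial distribution*, each $\xi_i$ has a given piecewise polynomial distribution function. Atoms are allowed. An example is the uniform distribution on $\mathcal B$.
- In a *step distribution*, each $\xi_i$ is integer-valued. Its mass function $\mu_i$ takes a given rational value on each interval of a listed partition of $\{\tilde b_i,\dots,b_i\}$. An example is the uniform distribution on $\widehat{\mathcal B}$, which needs one interval per coordinate.

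### 2.2 Bases and Scarf Sets

We first select a unique optimal basis for each feasible right-hand side, using the perturbation method of Charnes (1952). Conditioning on an optimal basis to exploit independence is a known device for random linear programs (Dyer et al. 1986, Chrétien and Corset 2015). A *basis* of $W\in\mathbb Z^{m\times d}$ is a set $B$ of $d$ row indices such that $W_B$ is nonsingular.

**Lemma 3.** *Fix $d\ge0$. Let $W\in\mathbb Z^{m\times d}$ have rows $w_i^T$ and satisfy $\{x\mid Wx\le0\}=\{0\}$, and let $e\in\mathbb Z^d$. In polynomial time, one can compute a family $\mathcal K$ of bases and relations $\rhd_{B,i}\in\{\ge,>\}$ with the following property. Call $B\in\mathcal K$ active at $r\in\mathbb R^m$ if*
$$r_i\ \rhd_{B,i}\ w_i^TW_B^{-1}r_B\quad\text{for all } i\notin B.$$
*If $Wx\le r$ is infeasible, no basis is active. Otherwise, exactly one basis $B$ is active, and $W_B^{-1}r_B$ maximizes $e^Tx$ subject to $Wx\le r$.*

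For the integer program, we use inclusion-exclusion in place of a unique basis. Let $X=\{0,\dots,U\}^p$, and define
$$v(u,\beta)=\max\{c^Tx\mid x\in P(\beta),\ (x_1,\dots,x_p)=u\}.$$
Thus $z_{IP}(\beta)=\max_{u\in X}v(u,\beta)$.

Apply Fourier–Motzkin elimination to the continuous variables of the system $Ax\le\beta$, $-c^Tx\le-t$. The multipliers do not depend on $(\beta,t)$, and there are fewer than $n$ rounds. In polynomial time, we obtain an integer matrix $G$, with rows $g_i^T$, such that
$$\text{for all }\beta\in\mathcal B\text{ and }t\in\mathbb R,\quad\{u\in X\mid v(u,\beta)\ge t\}=\{u\in X\mid Gu\le r\}\ \text{ for some } r.\tag{1}$$

To break ties, let $w=(1,U+1,\dots,(U+1)^{p-1})$ and $\bar g_i=(U+1)^pg_i+w$. On $X$, the function $w^Tu$ is injective and takes values in $[0,(U+1)^p)$. Hence each $\bar g_i^Tu$ is injective on $X$, and
$$\bar g_i^Tu\le\bar g_i^Tu'\ \Longrightarrow\ g_i^Tu\le g_i^Tu'\qquad(u,u'\in X).\tag{2}$$

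**Definition.** For nonempty $T\subseteq X$, let $\operatorname{ext}(T)$ be the set of points of $T$ that maximize some $\bar g_i^Tu$ over $T$. Let
$$\operatorname{cl}(T)=\{u\in X\mid \bar g_i^Tu\le\max_{u'\in T}\bar g_i^Tu'\text{ for all } i\}.$$
Then $\operatorname{ext}(T)\subseteq T\subseteq\operatorname{cl}(T)$, and $T$ is a *Scarf set* if the three sets are equal. Let $\mathcal F_k$ be the family of Scarf sets of size $k$, each written as a tuple $\mathbf u=(u^1,\dots,u^k)$ with $w^Tu^1<\dots<w^Tu^k$.

**Proposition 1.** *Every Scarf set has at most $2^p$ elements. For every $\beta\in\mathcal B$ and every $f:\mathbb R\cup\{-\infty\}\to\mathbb R$,*
$$f(z_{IP}(\beta))=\sum_{k=1}^{2^p}(-1)^{k-1}\sum_{\mathbf u\in\mathcal F_k}f\Big(\min_{1\le j\le k}v(u^j,\beta)\Big).\tag{3}$$

Scarf sets are a bounded version of the faces of the Scarf complex (Bárány et al. 1994). Inclusion-exclusion over that complex is well established: Bayer et al. (1998) use it for monomial ideals, Giglio and Wynn (2004) for system reliability, and Scarf and Woods (2006) for generating functions. Our proof of (3) is the cancellation argument for convex geometries (Edelman and Jamison 1985). What we add is a way to average such sums, jointly with the relaxation, without listing their exponentially many terms.

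Write $A=(A^I,A^C)$ and $c=(c^I,c^C)$ according to the integer and continuous variables. Let $\mathcal K_0$ and $\mathcal K_1$ be the families that Lemma 3 gives for $(A,c)$ and $(A^C,c^C)$. In the pure case, $\mathcal K_1=\{\emptyset\}$. For $B_0\in\mathcal K_0$ and $B_1,\dots,B_k\in\mathcal K_1$, let
$$x^0=A_{B_0}^{-1}\beta_{B_0},\qquad x^j=\big(u^j,\ (A^C_{B_j})^{-1}(\beta-A^Iu^j)_{B_j}\big)\quad(1\le j\le k).\tag{4}$$
Abbreviate $\rhd_{B_j,i}$ by $\rhd_{ij}$, and let $\mathbf 1[\cdot]$ denote an indicator.

**Proposition 2.** *For every $h$ and every $\beta\in\mathcal B$,*
$$\Psi_h(\beta)=\sum_{k=1}^{2^p}(-1)^{k-1}\sum_{B_0,\dots,B_k}\ \sum_{\mathbf u\in\mathcal F_k}h\Big(\min_{1\le j\le k}c^Tx^j,\ c^Tx^0\Big)\prod_{j=0}^k\prod_{i\notin B_j}\mathbf 1[\beta_i\rhd_{ij}a_i^Tx^j].\tag{5}$$

In each term of (5), the points $x^j$ depend on a constant number of coordinates of $\beta$. Every other coordinate is subject only to lower bounds determined by these points.

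### 2.3 Summation over Scarf Sets

We use the following projection theorem.

**Theorem 2.** (Barvinok and Woods 2003, Theorem 1.7) *Fix $d$. There are a number $s=s(d)$ and a polynomial-time algorithm with the following property. Given a rational polytope $Q\subset\mathbb R^d$ and an integral linear map $\Pi:\mathbb R^d\to\mathbb R^{d'}$, it computes an identity*
$$\sum_{t\in\Pi(Q\cap\mathbb Z^d)}\mathbf x^t=\sum_{i}\alpha_i\frac{\mathbf x^{r_{i0}}}{(1-\mathbf x^{r_{i1}})\cdots(1-\mathbf x^{r_{is}})},$$
*where $\alpha_i\in\mathbb Q$, $r_{ij}\in\mathbb Z^{d'}$, and $r_{ij}\neq0$ for $j\ge1$.*

Polynomial weights can be summed from such representations (De Loera et al. 2006). We include an argument, since our degrees grow with $m$.

**Proposition 3.** *Fix $d\ge0$, and let $k\le2^p$. Given a piecewise polynomial function $f$ on $\mathbb R^{pk}\times\mathbb R^d$ and a bounded box $Y\subset\mathbb Z^d$, described by its corners, one can compute $\sum_{\mathbf u\in\mathcal F_k}\sum_{y\in Y}f(\mathbf u,y)$ in polynomial time.*

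### 2.4 Extrema of Gap Functions

**Lemma 4.**

*(I) The supremum and infimum of $\Gamma$ over $\mathcal D$ or $\mathcal D\cap\mathbb Z^m$ are rational numbers of polynomially bounded encoding length, whenever the set is nonempty. The same holds for $\gamma$ over $\mathcal D^+$ or $\mathcal D^+\cap\mathbb Z^m$.*

*(II) Let $\beta\in\mathcal D$. If $\beta'\to\beta$ with $\beta'\in\mathcal B$ and $\beta'\ge\beta$, then $z_{LP}(\beta')\to z_{LP}(\beta)$ and $z_{IP}(\beta')\to z_{IP}(\beta)$.*

A *threshold test* asks whether a gap function takes a value strictly above, or strictly below, a given rational $\lambda$. By Lemma 4(I), bisection followed by continued-fraction rounding (Schrijver 1986, Chapter 6) finds each extremum with polynomially many threshold tests.

## 3 Absolute Gap Problems over a Discrete Set

In this section, the program is pure and $\xi$ has a step distribution. Quantities that depend only on $z_{IP}$ can be computed exactly.

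**Proposition 4.** *For a pure integer program, a step distribution, and a piecewise polynomial $h(s,t)=f(s)$, the number $\mathbb E\Psi_h(\xi)$ can be computed exactly in polynomial time. In particular, so can $\mathbf P\{\xi\in\mathcal D\}$ and the number of feasible right-hand sides in $\widehat{\mathcal B}$.*

Thus, for boxes, counting feasible right-hand sides does not require $m$ to be fixed.

### 3.1 Approximating the Expectation of the Absolute Gap Function over a Discrete Set

As in Example 1, the relaxation introduces one rounding term for each constraint. We expand in these terms and keep only the products of at most $2^n$ of them. The Doignon–Bell–Scarf theorem shows that the discarded part is small relative to the total, even when the total is exponentially small.

**Theorem 3.** *Consider a pure integer program, a step distribution, a nonnegative piecewise polynomial $h$, and a rational $\epsilon\in(0,1)$. In deterministic time polynomial in the input size and $1/\epsilon$, one can compute $\tilde E$ with*
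$$(1-\epsilon)\,\mathbb E\Psi_h(\xi)\le\tilde E\le\mathbb E\Psi_h(\xi).$$

**Corollary 1.** *For pure integer programs and step distributions, $\mathbb E[\Gamma(\xi)\mid\xi\in\mathcal D]$ has a deterministic FPTAS.*

### 3.2 Hardness of the Expectation of the Absolute Gap Function over a Discrete Set

The dependence on $1/\epsilon$ cannot be made polylogarithmic unless FP = #P. Hardness is with respect to polynomial-time Turing reductions.

**Theorem 4.** *Let $n=p=1$, $c=1$, $A>0$, and $\tilde b=0$, where $A$ is the matrix before bounds are appended. Let $\xi$ be uniform on $\widehat{\mathcal B}$. Computing $\mathbb E\Gamma(\xi)$ to within $2^{-N}$, with $N$ in unary, is #P-hard. In particular, exact computation is #P-hard.*

The proof combines a Chinese remainder encoding in the style of Stockmeyer and Meyer (1973) with the interpolation method of Valiant (1979).

### 3.3 Supremum and Infimum of the Absolute Gap Function over a Discrete Set

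A relative error guarantee distinguishes zero from nonzero, so Theorem 3 also decides threshold tests.

**Proposition 5.** *For pure integer programs, the maximum and minimum of $\Gamma$ over $\mathcal D\cap\mathbb Z^m$ can be computed exactly in polynomial time.*

## 4 Absolute Gap Problems over a Hyper-rectangle

In this section, the program may have continuous variables, and $\xi$ has a piecewise polynomial distribution.

### 4.1 Expectation of the Absolute Gap Function over a Hyper-rectangle

No rounding terms arise here, and every term of (5) can be integrated exactly.

**Theorem 5.** *For a pure or mixed-integer program, a piecewise polynomial distribution, and a piecewise polynomial $h$, the number $\mathbb E\Psi_h(\xi)$ is rational and can be computed exactly in polynomial time.*

**Corollary 2.** *In the setting of Theorem 5, the following can be computed exactly in polynomial time: the expectation and variance of $\Gamma(\xi)$ given $\xi\in\mathcal D$, and, for rational $\lambda$, the probabilities $\mathbf P\{\Gamma(\xi)\le\lambda\mid\xi\in\mathcal D\}$ and $\mathbf P\{\gamma(\xi)\le\lambda\mid\xi\in\mathcal D^+\}$.*

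For $\lambda=0$, the first of these is the probability that the relaxation has no gap.

### 4.2 Supremum and Infimum of the Absolute Gap Function over a Hyper-rectangle

**Proposition 6.** *For pure or mixed-integer programs, the supremum and infimum of $\Gamma$ over $\mathcal D$ can be computed exactly in polynomial time.*

**Remark 1.** In their infimum problems, Ajayi et al. (2022) remove the origin from $\widehat{\mathcal B}(0,b)$ and the unit cube from $\mathcal B(0,b)$. Let $e_i$ be the $i$th unit vector. The first resulting set is the union of the sets $\widehat{\mathcal B}(e_i,b)$ with $b_i\ge1$. By Lemma 4(II), the infimum over the second is the least of the infima over the boxes $\mathcal B(e_i,b)$ with $b_i\ge2$. Propositions 5 and 6 therefore cover both variants.

## 5 Relative Gap Problems

### 5.1 Expectation of the Relative Gap Function

The ratio $s/t$ is not piecewise polynomial. However, on each dyadic interval of $t$, a polynomial of degree $O(N)$ approximates it with relative error $2^{-N}$.

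**Theorem 6.** *Let $\bar\gamma=\mathbb E[\gamma(\xi)\mid\xi\in\mathcal D^+]$.*

*(I) For pure or mixed-integer programs and piecewise polynomial distributions, $\bar\gamma$ can be computed with relative error $2^{-N}$ in time polynomial in the input size and $N$.*

*(II) For pure integer programs and step distributions, $\bar\gamma$ has a deterministic FPTAS.*

Part (I) addresses the metric that Ajayi et al. (2022) leave open. The same accuracy is hard to achieve over a discrete set.

**Theorem 7.** *Under the restrictions of Theorem 4, computing $\bar\gamma$ to within $2^{-N}$, with $N$ in unary, is #P-hard.*

### 5.2 Supremum and Infimum of the Relative Gap Function

**Proposition 7.** *The supremum and infimum of $\gamma$ can be computed exactly in polynomial time over $\mathcal D^+$ for pure or mixed-integer programs, and over $\mathcal D^+\cap\mathbb Z^m$ for pure integer programs.*

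## 6 Conclusion

With a fixed number of variables and independent right-hand side entries, gap function metrics can be evaluated without enumerating right-hand sides, however many constraints the model has. For piecewise polynomial distributions, the expected absolute gap is exactly computable in polynomial time, and the expected relative gap is computable to high precision. For step distributions and pure integer programs, both expectations have approximation schemes, and high precision is #P-hard.

Several questions remain. Our discrete algorithms do not cover mixed-integer programs. We do not know whether the degree of the running time can be made independent of $n$. It would also be useful to identify forms of dependence among the right-hand side entries under which the expansion (5) can still be averaged efficiently.

## A Section 2 Results

**Proof of Lemma 1.** The polyhedron $P(\beta)$ is pointed. By Carathéodory's theorem, each $x\in P(\beta)$ can be written as $x=\bar x+\sum_j\lambda_jr^j$ with $\lambda_j\ge0$. Here $\bar x$ is a convex combination of vertices, and the $r^j$ are at most $n$ integral generators of extreme rays. By Cramer's rule, we may take $\|\bar x\|_\infty,\|r^j\|_\infty\le n!\,H^n$. Assumption **A2** gives $c^Tr^j\le0$.

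The point $x-\sum_j\lfloor\lambda_j\rfloor r^j$ lies in $P(\beta)$ and has entries at most $U$. It differs from $x$ by an integer vector, and its objective value is at least $c^Tx$. $\square$

**Proof of Lemma 2.** In fixed dimension $d$, an arrangement of $M$ hyperplanes has $O(M^d)$ faces. They can be listed by inserting hyperplanes one at a time and solving linear programs.

For (I), overlay the given arrangements. For a substitution, use the hyperplanes that compare the affine functions, together with the preimages of the given hyperplanes. On each resulting face, the result is one polynomial. Its degree $D$ is polynomially bounded, it has at most $(D+1)^d$ monomials, and its coefficients have polynomial encoding length.

For (II), each atom of $\eta$ contributes a substitution. For the remaining part, multiply $f(u,t)$ by the piecewise polynomial density, which has bounded support. Each hyperplane of the product either does not involve $t$ or is a graph $t=\lambda_j(u)$. In $u$-space, form the arrangement of the hyperplanes of the first kind and the equations $\lambda_j(u)=\lambda_l(u)$.

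Over each face, the graphs have a constant order, and the integrand is a single polynomial between consecutive graphs. The integral is therefore a sum of differences $F(u,\lambda_j(u))-F(u,\lambda_l(u))$, where each $F$ is a polynomial antiderivative in $t$. $\square$

**Proof of Lemma 3.** If $d=0$, take $\mathcal K=\{\emptyset\}$ and let every relation be $\ge$. Suppose $d\ge1$, and let $e(\delta)=e+(\delta,\dots,\delta^d)$. For each basis $B$, every entry of $e(\delta)^TW_B^{-1}$ is a nonzero polynomial in $\delta$. Let $\mathcal K$ consist of the bases for which all entries are positive for small $\delta>0$.

For $i\notin B$, the polynomial
$$\zeta_{B,i}(\epsilon)=\epsilon^i-w_i^TW_B^{-1}(\epsilon^j)_{j\in B}$$
is nonzero and vanishes at $0$. Let $\rhd_{B,i}$ be $\ge$ if $\zeta_{B,i}$ is positive for small $\epsilon>0$, and $>$ otherwise. All these signs are read from lowest-order coefficients, and there are at most $m^d$ bases.

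Fix $r$. Consider the linear program with objective $e(\delta)$ and right-hand side $r+(\epsilon,\dots,\epsilon^m)$, for sufficiently small $\delta,\epsilon>0$. At the basic solution of $B$, row $i\notin B$ has slack
$$r_i-w_i^TW_B^{-1}r_B+\zeta_{B,i}(\epsilon).$$
This slack is nonzero, and it is positive exactly when $r_i\rhd_{B,i}w_i^TW_B^{-1}r_B$. Hence the active bases are exactly the bases that are primal and dual feasible for the perturbed program.

If $Wx\le r$ is feasible, the perturbed program is feasible and bounded, so such a basis exists. Its dual multipliers are positive, so its basic solution is the unique optimum. Exactly $d$ rows are tight there, so the basis is unique.

Conversely, if $B$ is active, then $W_B^{-1}r_B$ satisfies $Wx\le r$. Letting $\delta\to0$ gives $e^TW_B^{-1}\ge0$, so this point is optimal. $\square$

**Proof of Proposition 1.** If $|T|>2^p$, two distinct points of $T$ are congruent modulo $2$. Their midpoint lies in $X$. By injectivity, each $\bar g_i^Tu$ is strictly smaller at the midpoint than at one of the two points. Thus the midpoint lies in $\operatorname{cl}(T)\setminus\operatorname{ext}(T)$, and $T$ is not a Scarf set.

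Fix $\beta$, and write $v(u)=v(u,\beta)$. We claim that
$$f\big(\max_Xv\big)=\sum_{\emptyset\ne T\subseteq X}(-1)^{|T|-1}f\big(\min_Tv\big).\tag{6}$$
Order $X$ so that $v$ is nondecreasing, and group the sets $T$ by their first element. The signs in a group cancel unless that element is the last element of $X$. This proves (6).

Now group the sets $T$ by the vector $(\max_{u\in T}\bar g_i^Tu)_i$. By injectivity, the class of $T$ is
$$\{T'\mid\operatorname{ext}(T)\subseteq T'\subseteq\operatorname{cl}(T)\}.$$
Let $t$ be the minimum of $v$ over $\operatorname{ext}(T)$. If $t$ is finite, (1) and (2) show that $v\ge t$ on $\operatorname{cl}(T)$. This also holds trivially if $t=-\infty$. Hence $\min_{T'}v=t$ throughout the class.

The signs in the class cancel unless $\operatorname{ext}(T)=\operatorname{cl}(T)$. In that case, the class consists of one Scarf set. Thus (6) reduces to (3). $\square$

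**Proof of Proposition 2.** If $P(\beta)=\emptyset$, no $B_0$ is active and both sides vanish. Otherwise, the indicators with $j=0$ select the unique active $B_0$, for which $c^Tx^0=z_{LP}(\beta)$.

For $j\ge1$, the indicators say that $B_j$ is active at $\beta-A^Iu^j$. If $v(u^j,\beta)=-\infty$, there is no such basis. Otherwise there is exactly one, and $c^Tx^j=v(u^j,\beta)$. Hence (5) is (3) with $f(s)=h(s,z_{LP}(\beta))$ and $f(-\infty)=0$. $\square$

**Lemma 5.** *For a set $T=\Pi(Q\cap\mathbb Z^d)\subset\mathbb Z^{d'}$ as in Theorem 2, with $d$ and $d'$ fixed, the sum over $T$ of a densely written rational polynomial can be computed in polynomial time.*

**Proof.** Let $D$ be the degree. It suffices to compute the moments $\sum_{t\in T}t^\alpha$ for $|\alpha|\le D$. Let $K=D+2$ and $\ell(\lambda)=(\lambda,\lambda^K,\dots,\lambda^{K^{d'-1}})$. For $0\le e\le D$, define
$$M_e(\lambda)=\sum_{t\in T}(\ell(\lambda)^Tt)^e=\sum_{|\alpha|=e}\binom{e}{\alpha}\lambda^{\alpha_1+\alpha_2K+\dots+\alpha_{d'}K^{d'-1}}\sum_{t\in T}t^\alpha.$$
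The exponents of $\lambda$ are distinct and less than $K^{d'}$. Thus $K^{d'}$ values of $M_e$ determine the moments of order $e$ by interpolation.

Compute the identity of Theorem 2. For $j\ge1$, each $\ell(\lambda)^Tr_{ij}$ is a nonzero polynomial in $\lambda$ of degree less than $K^{d'}$. We can therefore find $K^{d'}$ positive integers $\lambda$, of polynomial magnitude, at which none of these polynomials vanishes.

For each such $\lambda$, substitute $\mathbf x_l=\exp(\tau\ell_l(\lambda))$. The coefficient of $\tau^e$ on the left is $M_e(\lambda)/e!$. Each term on the right is a constant times an exponential and $s$ series of the form
$$\frac1{1-\exp(a\tau)}=-\sum_{l\ge0}\frac{\mathrm B_l}{l!}(a\tau)^{l-1},\qquad a\ne0,$$
where $\mathrm B_l$ are the Bernoulli numbers. Only the first $e+s+1$ terms of each factor are needed, so the coefficient is computable in polynomial time. $\square$

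**Proof of Proposition 3.** Refine the arrangement of $f$ by all hyperplanes $\bar g_i^Tu^j=\bar g_i^Tu^l$ and $w^Tu^j=w^Tu^l$ with $j\ne l$. Keep a face $C$ only if the following hold on it:

- $w^Tu^1<\dots<w^Tu^k$;
- each $\bar g_i$ has a unique maximizer $u^{j(i)}$ among $u^1,\dots,u^k$;
- the map $i\mapsto j(i)$ is onto $\{1,\dots,k\}$.

These conditions are constant on each face, and every tuple in $\mathcal F_k$ satisfies them.

On a retained face $C$, the function $f$ is one polynomial. The set $Z_C=C\cap(X^k\times Y)$ is the set of integer points of a rational polytope: scale each strict inequality to integer coefficients and tighten it by one.

For $(\mathbf u,y)\in Z_C$, the set $F=\{u^1,\dots,u^k\}$ equals $\operatorname{ext}(F)$. By injectivity, $\operatorname{cl}(F)\ne F$ exactly when some $u'\in X$ satisfies
$$\bar g_i^Tu'\le\bar g_i^Tu^{j(i)}-1\quad\text{for all } i.$$
Thus the points of $Z_C$ with $\mathbf u\notin\mathcal F_k$ form a projection $Z'_C$ of the integer points of one rational polytope in $\mathbb R^{pk+d+p}$. Lemma 5 computes the sums of $f$ over $Z_C$ and over $Z'_C$. Subtract the second from the first, and add over the polynomially many retained faces. $\square$

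**Proof of Lemma 4.** For (I), regard the points in (4) as affine functions of $\beta$, for all bases and all $u^j\in X$. There may be exponentially many of them, but each has polynomial encoding length. Every finite value of $z_{LP}$ or $z_{IP}$ is $c^Tx$ for one of these functions. This proves the claim for integer right-hand sides.

For real right-hand sides, partition $\mathcal B$ according to the signs of all the affine functions
$$\beta_i-\tilde b_i,\qquad\beta_i-b_i,\qquad\beta_i-a_i^Tx,\qquad c^Tx,\qquad c^Tx-c^Tx',$$
where $x$ and $x'$ range over the functions above. On each cell $C$, all active bases are constant, as is membership in $\mathcal D$ and $\mathcal D^+$. If $C\subseteq\mathcal D$, then $z_{IP}$ and $z_{LP}$ agree on $C$ with affine functions $s$ and $t$ from this list.

The closure of $C$ is a polytope. Each vertex solves $m$ equations of polynomial encoding length, so it has polynomial encoding length. The supremum and infimum of $t-s$ over $C$ are values at vertices.

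If $C\subseteq\mathcal D^+$, then $0\le s\le t$ on its closure, so $s=0$ at every vertex with $t=0$. Hence each value of $s/t$ on $C$ is a convex combination of its values at the vertices with $t>0$. Each of those vertex values is also a limit of values on $C$. Thus the extrema of $s/t$ are vertex values. There are finitely many cells, which proves (I).

For (II), monotonicity gives $z_{IP}(\beta')\ge z_{IP}(\beta)$. Optimal solutions for $\beta'$ lie in $[0,U]^n$, and their limit points as $\beta'\to\beta$ lie in $S(\beta)$. Hence $\limsup z_{IP}(\beta')\le z_{IP}(\beta)$. The same argument applies to $z_{LP}$. $\square$

## B Section 3 Results

In the pure case, $v(u,\beta)$ equals $c^Tu$ if $Au\le\beta$ and $-\infty$ otherwise. Let $\tau_i=\max_ja_i^Tu^j$, which is an integer for $\mathbf u\in\mathcal F_k$. If $f(-\infty)=0$, then (3) becomes
$$f(z_{IP}(\beta))=\sum_{k=1}^{2^n}(-1)^{k-1}\sum_{\mathbf u\in\mathcal F_k}f\big(\min_jc^Tu^j\big)\prod_{i=1}^m\mathbf 1[\beta_i\ge\tau_i].\tag{7}$$
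Let $\bar\mu_i(\tau)=\mathbf P\{\xi_i\ge\tau\}$. On the integers, $\mu_i$ and $\bar\mu_i$ agree with piecewise affine functions of polynomial size. We use the same symbols for these extensions.

**Proof of Proposition 4.** Take expectations in (7). By independence, the product of indicators becomes $\prod_i\bar\mu_i(\tau_i)$. By Lemma 2, the summand is piecewise polynomial in $\mathbf u$, so Proposition 3 applies. Taking $f=1$ on $\mathbb R$ gives $\mathbf P\{\xi\in\mathcal D\}$. For the uniform distribution, multiplying by $|\widehat{\mathcal B}|$ gives the count. $\square$

**Proof of Theorem 3.** Let $R=\lceil m/\epsilon\rceil$ and $\mu(\beta)=\prod_i\mu_i(\beta_i)$.

*Step 1: A decomposition into nonnegative terms.* Fix $B\in\mathcal K_0$ and an integer vector $y\in\prod_{i\in B}[\tilde b_i,b_i]$. For $i\notin B$, let
$$\sigma_i=\begin{cases}a_i^TA_B^{-1}y,&\text{if }\rhd_{B,i}\text{ is }\ge,\\a_i^TA_B^{-1}y+1/|\det A_B|,&\text{if }\rhd_{B,i}\text{ is }>,\end{cases}$$
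and let $\ell_i=\lceil\sigma_i\rceil$. The number $a_i^TA_B^{-1}y$ is a multiple of $1/|\det A_B|$. Hence $B$ is active at an integer vector $\beta$ with $\beta_B=y$ exactly when $\beta_i\ge\ell_i$ for all $i\notin B$.

Call $i\notin B$ *loose* for $(B,y)$ if a listed interval $\{\alpha,\dots,\alpha'\}$ of $\xi_i$ satisfies
$$\alpha-1<\sigma_i\le\alpha'-R.\tag{8}$$
In that case, the points $\ell_i,\dots,\ell_i+R$ lie in this interval and have a common mass $\rho$. We then set $\theta_i=\rho(\sigma_i+1-\ell_i)\in[0,\rho]$. If $i$ is not loose, we set $\theta_i=0$.

Write the restriction of the law of $\xi_i$ to $[\ell_i,\infty)$ as $\nu_i+\theta_i\delta_{\ell_i}$, where $\delta$ denotes a point mass. The measure $\nu_i$ is nonnegative. Since $\Psi_h$ vanishes where no basis is active, expanding the product of these measures gives
$$\mathbb E\Psi_h(\xi)=\sum_{B\in\mathcal K_0}\ \sum_{J\subseteq\{1,\dots,m\}\setminus B}E_{B,J},$$
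where
$$E_{B,J}=\sum_y\prod_{i\in B}\mu_i(y_i)\int\Psi_h\ d\Big(\delta_y\otimes\bigotimes_{i\in J}\theta_i\delta_{\ell_i}\otimes\bigotimes_{i\notin B\cup J}\nu_i\Big)\ge0.$$
Let $\tilde E$ be the sum of the polynomially many terms with $|J|\le2^n$. Then $\tilde E\le\mathbb E\Psi_h(\xi)$.

*Step 2: Computing the retained terms.* For an integer $\tau$, the inequality $\tau>\ell_i$ is equivalent to $\tau\ge\sigma_i+1$. If $i$ is loose, then $\bar\mu_i(\ell_i)=\bar\mu_i(\alpha)-\rho(\ell_i-\alpha)$, so $\ell_i$ cancels from $\bar\mu_i(\ell_i)-\theta_i$. Therefore
$$\nu_i([\tau,\infty))=\begin{cases}\bar\mu_i(\tau),&\tau\ge\sigma_i+1,\\\bar\mu_i(\alpha)-\rho(\sigma_i+1-\alpha),&\tau<\sigma_i+1\text{ and } i\text{ is loose},\\\bar\mu_i(\lceil\sigma_i\rceil),&\tau<\sigma_i+1\text{ and } i\text{ is not loose}.\end{cases}$$
In the last case, the value is $1$ if $\sigma_i\le\tilde b_i-1$ and $0$ if $\sigma_i>b_i$. Otherwise, $\lceil\sigma_i\rceil$ is one of the last $R$ points of a listed interval. Thus the right side defines a piecewise affine function $V_i(\tau,\sigma_i)$ whose size is polynomial in the input size and $R$.

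For $i\in J$, we treat $\ell_i$ as an additional summation variable. Define $\Theta_i(l,\sigma_i)=\rho(\sigma_i+1-l)$ if $\sigma_i\le l<\sigma_i+1$ and (8) holds for a listed interval with point mass $\rho$. Otherwise, let $\Theta_i(l,\sigma_i)=0$. This function is also piecewise affine.

On the support of the measure that defines $E_{B,J}$, we have $z_{LP}=c^TA_B^{-1}y$. Integrating (7) gives
$$\begin{aligned}E_{B,J}=\sum_{k=1}^{2^n}(-1)^{k-1}\sum_{\mathbf u\in\mathcal F_k}\ \sum_{y,\,(l_i)_{i\in J}}\ &h\big(\min_jc^Tu^j,\ c^TA_B^{-1}y\big)\prod_{i\in B}\mu_i(y_i)\mathbf 1[y_i\ge\tau_i]\\&\times\prod_{i\in J}\Theta_i(l_i,\sigma_i)\mathbf 1[l_i\ge\tau_i]\prod_{i\notin B\cup J}V_i(\tau_i,\sigma_i),\end{aligned}$$
where $l_i$ ranges over $\{\tilde b_i,\dots,b_i\}$. Each $\sigma_i$ is affine in $y$. For $|J|\le2^n$, the summand is therefore piecewise polynomial in at most $n2^n+n+2^n$ variables. Lemma 2 and Proposition 3 compute $\tilde E$ in time polynomial in the input size and $R$.

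*Step 3: Bounding the omitted terms.* Each $\beta\in\mathcal D\cap\mathbb Z^m$ determines its active basis $B$ and the vector $y=\beta_B$. Call $i\notin B$ *pinned* at $\beta$ if $i$ is loose and $\beta_i=\ell_i$. Let $\mathcal E$ be the set of such $\beta$ with more than $2^n$ pinned indices.

The measures in the omitted terms, including the weights $\prod_{i\in B}\mu_i(y_i)$, sum to at most $\mu$. Within $\mathcal D$, they are supported on $\mathcal E$. Hence
$$\mathbb E\Psi_h(\xi)-\tilde E\le\sum_{\beta\in\mathcal E}\mu(\beta)\Psi_h(\beta).\tag{9}$$

The Doignon–Bell–Scarf theorem states that a finite system of linear inequalities with no solution in $\mathbb Z^n$ has a subsystem of at most $2^n$ inequalities with no solution in $\mathbb Z^n$ (Doignon 1973, Bell 1977, Scarf 1977). For $\beta\in\mathcal E$, apply it to
$$Ax\le\beta,\qquad c^Tx\ge z_{IP}(\beta)+1.$$
Choose a pinned index $i=i(\beta)$ whose row is not in the subsystem. For $r=1,\dots,R$, let $\beta'=\beta+re_i$. Then:

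- $\beta'\in\widehat{\mathcal B}$ and $\mu(\beta')=\mu(\beta)$, because $i$ is loose and $\beta_i=\ell_i$;
- $B$ is active at $\beta'$ and $\beta'_B=\beta_B$, so $z_{LP}(\beta')=z_{LP}(\beta)$;
- $z_{IP}(\beta')=z_{IP}(\beta)$, because $\beta'\ge\beta$ and the unchanged subsystem excludes every better integer solution.

The map $(\beta,r)\mapsto\beta'$ is at most $m$-to-one. Indeed, $\beta'$ determines $B$, $y$, and all the $\ell_i$, so $\beta'$ and $i$ together determine $\beta$ and $r$. It follows that
$$R\sum_{\beta\in\mathcal E}\mu(\beta)\Psi_h(\beta)\le m\,\mathbb E\Psi_h(\xi).$$
Together with (9) and $m/R\le\epsilon$, this proves the theorem. $\square$

**Proof of Corollary 1.** Apply Theorem 3 with $h(s,t)=\max\{t-s,0\}$. Divide by $\mathbf P\{\xi\in\mathcal D\}$, which Proposition 4 computes. $\square$

**Proof of Theorem 4.** We reduce from computing the number $I$ of independent sets of a graph, which is #P-complete (Provan and Ball 1983).

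*Step 1: Encoding by residues.* Assign the smallest primes $\pi_j$ to the vertices $j$, one to each vertex, and let $q=\prod_j\pi_j$. For adjacent vertices $j$ and $l$, let $e_{jl}\in\{0,\dots,\pi_j\pi_l-1\}$ be congruent to $1$ modulo $\pi_j$ and to $0$ modulo $\pi_l$. Since $e_{jl}\ne1$, we may define
$$\kappa_j=(\pi_j-1)\prod_{l\sim j}(1-e_{jl})^{-1}.$$
For an integer $y\ge0$, let $r_j=y\bmod\pi_j$ and
$$\varphi(y)=\prod_{\text{edges }\{j,l\}}\big(1-(y\bmod\pi_j\pi_l)\big)\ \prod_j\Big[\big(1+(\kappa_j-1)r_j\big)\prod_{r=2}^{\pi_j-1}\Big(1-\frac{r_j}{r}\Big)\Big].$$

The bracket for vertex $j$ equals $0$ if $r_j\ge2$, equals $1$ if $r_j=0$, and equals $\prod_{l\sim j}(1-e_{jl})^{-1}$ if $r_j=1$. The factor for edge $\{j,l\}$ equals $1$, $1-e_{jl}$, $1-e_{lj}$, or $0$ when $(r_j,r_l)$ is $(0,0)$, $(1,0)$, $(0,1)$, or $(1,1)$, respectively.

Thus $\varphi(y)=1$ if $(r_j)_j$ is the incidence vector of an independent set, and $\varphi(y)=0$ otherwise. The function $\varphi$ has period $q$. By the Chinese remainder theorem, its sum over one period is $I$. After dropping constant factors equal to one, we can write
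$$\varphi(y)=\kappa\prod_{i=1}^k\big((y\bmod q_i)-\eta_i\big).$$
Here $k$ is polynomially bounded, each $q_i$ divides $q$, and the rationals $\kappa$ and $\eta_i$ are computable in polynomial time.

*Step 2: The integer programs.* Take any list $d_1,\dots,d_M$ of positive divisors of $q$ and any integers $b_1,\dots,b_M\ge2q$. Consider
$$\max\{x\mid x\le\beta_0,\ (q/d_i)\,x\le\beta_i\text{ for } i=1,\dots,M,\ x\in\mathbb Z_+\},$$
with $\beta$ uniform on $\{0,1,2\}\times\prod_i\{0,\dots,b_i\}$. Write $z=z_{LP}(\beta)\in[0,2]$, so that $z_{IP}(\beta)=\lfloor z\rfloor$.

Let $y\in\{0,\dots,2q-1\}$ and $y/q<t<(y+1)/q$. Then $\lceil qt/d_i\rceil=\lfloor y/d_i\rfloor+1$. Hence
$$\mathbf P\{z\ge t\}=\frac{\omega(y)}3\prod_{i=1}^M\frac{b_i-\lfloor y/d_i\rfloor}{b_i+1},\qquad\omega(y)=\begin{cases}2,&y<q,\\1,&y\ge q.\end{cases}\tag{10}$$
Moreover,
$$\mathbb E\Gamma=\int_0^2\mathbf P\{z\ge t\}\,dt-\mathbf P\{z\ge1\}-\mathbf P\{z\ge2\},$$
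and the last two probabilities are explicit products. Thus an explicit affine function of $\mathbb E\Gamma$ equals
$$\Phi(b)=\sum_{y=0}^{2q-1}\omega(y)\prod_{i=1}^M\big(b_i-\lfloor y/d_i\rfloor\big).\tag{11}$$

*Step 3: Interpolation.* This step does not use the particular values of $\omega$. The function $\Phi$ is a polynomial in $b$ of degree at most $M$, and the oracle evaluates it at integer points with entries at least $2q$.

To evaluate it at a rational point $b^*$, choose an integer vector $b^0\ge b^*$ with entries at least $2q$, and a common denominator $D>0$ of $b^*$. The oracle applies at $b^0+\lambda D(b^0-b^*)$ for $\lambda=0,\dots,M$. Interpolating in $\lambda$ and setting $\lambda=-1/D$ gives $\Phi(b^*)$.

For $0\le j\le k+2$, use the list $q_1,\dots,q_k$ followed by $j$ ones. Set $b_i^*=(s-\eta_i)/q_i$ for $i\le k$, and set the other entries to zero. Then $(-1)^j\big(\prod_iq_i\big)\Phi(b^*)$ equals
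$$Q_j(s)=\sum_{y=0}^{2q-1}\omega(y)\,y^j\prod_{i=1}^k\big(s-\eta_i-q_i\lfloor y/q_i\rfloor\big).$$
Evaluating at $s=0,\dots,k$ gives all coefficients of $Q_j$. Let $[s^j]$ denote the coefficient of $s^j$. Since $y-q_i\lfloor y/q_i\rfloor=y\bmod q_i$, we obtain
$$\kappa\sum_{j=0}^k[s^j]\,Q_{j+e}(s)=\sum_{y=0}^{2q-1}\omega(y)\,y^e\varphi(y)\qquad(e=0,1,2).\tag{12}$$

For $e=0$ and the weights in (10), the right side of (12) is $3I$. We have thus expressed $I$ as an affine function of polynomially many oracle values, with rational coefficients computable in polynomial time. For a suitable polynomially bounded $N$, errors of at most $2^{-N}$ in the oracle values change the result by less than $1/2$. Rounding then recovers $I$. $\square$

**Proof of Proposition 5.** Apply Theorem 3 with the uniform distribution, $\epsilon=1/2$, and $h(s,t)=\mathbf 1[t-s>\lambda]$ or $\mathbf 1[t-s<\lambda]$. The output is positive exactly when the threshold test has an affirmative answer. Section 2.4 completes the proof. $\square$

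## C Section 4 Results

**Proof of Theorem 5.** Take expectations in the finite sum (5). There are polynomially many choices of $k,B_0,\dots,B_k$, so it suffices to treat one. Let $J=B_0\cup\dots\cup B_k$, so that $|J|\le n(2^n+1)$.

Condition on $\xi_J=y$. The points $x^j$ in (4) are then linear functions of $(\mathbf u,y)$. By independence, the conditional expectation of the summand is
$$h\Big(\min_{1\le j\le k}c^Tx^j,\ c^Tx^0\Big)\ \prod_{j=0}^k\prod_{i\in J\setminus B_j}\mathbf 1[y_i\rhd_{ij}a_i^Tx^j]\ \prod_{i\notin J}\mathbf P\{\xi_i\rhd_{ij}a_i^Tx^j\text{ for } j=0,\dots,k\}.\tag{13}$$

Let $\sigma=\max_ja_i^Tx^j$. The probability indexed by $i$ equals $\mathbf P\{\xi_i>\sigma\}$ if some maximizing $j$ has a strict relation, and $\mathbf P\{\xi_i\ge\sigma\}$ otherwise. Both are piecewise polynomial in $\sigma$. The choice between them is constant on each face of the arrangement that compares the functions $a_i^Tx^j$.

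By Lemma 2(I), the function (13) is piecewise polynomial in the real variables $(\mathbf u,y)$ and can be constructed in polynomial time. Apply Lemma 2(II) once for each coordinate in $J$. The number of applications is bounded by a constant, so we obtain a piecewise polynomial function of $\mathbf u$ in polynomial time. Proposition 3 sums it over $\mathcal F_k$. $\square$

**Proof of Corollary 2.** Apply Theorem 5 to the functions
$$1,\quad t-s,\quad(t-s)^2,\quad\mathbf 1[t-s\le\lambda],\quad\mathbf 1[s\ge0,\ t>0],\quad\mathbf 1[0\le s\le\lambda t,\ t>0].$$
The first and fifth give the probabilities of $\mathcal D$ and $\mathcal D^+$. The stated quantities are rational expressions in the six results. $\square$

**Proof of Proposition 6.** Independently for each $i$, let $\xi_i=b_i$ with probability $1/2$, and otherwise let $\xi_i$ be uniform on $[\tilde b_i,b_i]$. This distribution is piecewise polynomial.

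Suppose that $\beta\in\mathcal D$ and $\Gamma(\beta)>\lambda$. By Lemma 4(II), for small $\eta>0$ the set
$$\prod_i\big[\beta_i,\ \min\{\beta_i+\eta,b_i\}\big]\tag{14}$$
lies in $\mathcal D$, and $\Gamma>\lambda$ on it. Each factor has positive length or equals $\{b_i\}$, so the set has positive probability.

Thus the threshold test has an affirmative answer exactly when $\mathbb E\Psi_h(\xi)>0$ for $h(s,t)=\mathbf 1[t-s>\lambda]$. Theorem 5 decides this. The test $\Gamma<\lambda$ is handled in the same way, and Section 2.4 completes the proof. $\square$

## D Section 5 Results

**Proof of Theorem 6.** Extend $\gamma$ by zero outside $\mathcal D^+$, and let $E^*=\mathbb E\gamma(\xi)$. Then $\bar\gamma=E^*/\mathbf P\{\xi\in\mathcal D^+\}$. The denominator is computed exactly by Theorem 5 in case (I), and it has an FPTAS by Theorem 3 in case (II). It remains to approximate $E^*$.

Let $Z=nHU$, so that $z_{LP}\le Z$. For a positive integer $L$ chosen below, define
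$$\chi(t)=2^{-j}\sum_{l=0}^N(1-2^{-j}t)^l\qquad\text{if } 2^{j-1}<t\le2^j\text{ and }-L<j\le\lceil\log_2Z\rceil,$$
and let $\chi(t)=0$ elsewhere. On these intervals,
$$t\chi(t)=1-(1-2^{-j}t)^{N+1}\in[1-2^{-N-1},1].$$
The function $h(s,t)=\max\{s,0\}\chi(t)$ is nonnegative and piecewise polynomial. Its size is polynomial in the input size, $N$, and $L$. It satisfies
$$(1-2^{-N-1})E^*-\mathbb E\big[\gamma(\xi)\,\mathbf 1[0<z_{LP}(\xi)\le2^{-L}]\big]\ \le\ \mathbb E\Psi_h(\xi)\ \le\ E^*.\tag{15}$$

In case (II), $z_{IP}$ is integral, so $\gamma=0$ whenever $z_{LP}<1$. Take $L=1$, which makes the subtracted term vanish. Choosing $N=O(\log(2/\epsilon))$ and applying Theorem 3 proves (II).

In case (I), use Theorem 5 to compute $E_1=\mathbb E\max\{z_{IP}(\xi),0\}$. If $E_1=0$, then $E^*=0$. Otherwise, $E^*\ge E_1/Z$, and this lower bound is a positive rational of polynomial encoding length.

Let $\Lambda(\eta)=\mathbf P\{0<z_{LP}(\xi)\le\eta\}$. By Lemma 3 and independence,
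$$\Lambda(\eta)=\sum_{B\in\mathcal K_0}\int\mathbf 1[0<c^TA_B^{-1}y\le\eta]\prod_{i\notin B}\mathbf P\{\xi_i\rhd_{B,i}a_i^TA_B^{-1}y\}\ d\mathbf P_{\xi_B}(y).$$
By Lemma 2, $\Lambda$ is piecewise polynomial and computable in polynomial time. Also, $\Lambda(\eta)\to0$ as $\eta\downarrow0$, so the polynomial immediately to the right of zero has no constant term. We can therefore compute positive rationals $C$ and $\eta_0$, of polynomial encoding length, such that $\Lambda(\eta)\le C\eta$ for $0<\eta<\eta_0$.

Choose $L$, polynomial in the input size and $N$, with $\Lambda(2^{-L})\le2^{-N-1}E_1/Z$. Since $\gamma\le1$, (15) gives
$$(1-2^{-N})E^*\le\mathbb E\Psi_h(\xi)\le E^*.$$
Theorem 5 computes the middle term exactly. $\square$

**Proof of Theorem 7.** Use the programs and notation from the proof of Theorem 4. Here $\mathcal D^+=\{\beta\in\mathcal B\mid z>0\}$, which has probability $\frac23\prod_{i=1}^Mb_i/(b_i+1)$. For $0<z\le2$,
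$$\frac{\lfloor z\rfloor}{z}=\mathbf 1[z\ge1]+\frac12\mathbf 1[z\ge2]-\int_1^2\mathbf 1[z\ge t]\,\frac{dt}{t^2}.$$
The right side vanishes at $z=0$. Take expectations, and use (10) together with
$$\int_{y/q}^{(y+1)/q}\frac{dt}{t^2}=\frac{q}{y(y+1)}.$$
It follows that an explicit affine function of $\bar\gamma$ equals (11), with $\omega$ replaced by
$$\omega'(y)=\begin{cases}0,&y<q,\\1/(y(y+1)),&y\ge q.\end{cases}$$

Step 3 of that proof applies unchanged. Adding (12) for $e=1$ and $e=2$ gives $\sum_{y=q}^{2q-1}\varphi(y)=I$. Again $I$ is an affine function of the oracle values with coefficients computable in polynomial time, so a polynomially bounded $N$ suffices. $\square$

**Proof of Proposition 7.** Use $h(s,t)=\mathbf 1[s\ge0,\ t>0,\ s>\lambda t]$, and the analogous function with $s<\lambda t$. Over the discrete set, Theorem 3 decides the threshold tests as in the proof of Proposition 5.

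Over the hyper-rectangle, use the distribution from the proof of Proposition 6. If $\beta\in\mathcal D^+$, then the set (14) lies in $\mathcal D^+$ by monotonicity. By Lemma 4(II), a strict inequality between $\gamma(\beta)$ and $\lambda$ persists on (14) for small $\eta$. Hence Theorem 5 decides the threshold tests, and Section 2.4 completes the proof. $\square$
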